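# Leveraging the Runner-Up: A Short Proof of the Competitive Ratio of Greedy for Geometric Usage Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online weighted matching of reusable resources, a matched resource earns a reward and then stays away for a random duration. Baek and Wang (2023) proved that if the durations are geometric with parameters at least $p$, the greedy policy earns at least a $(1+p)/2$ fraction of the expected reward of a clairvoyant who knows the requests in advance. We give a short proof of this theorem. It adds two lower bounds on greedy's reward, in which the reward of greedy's *second* choice appears with opposite signs. With one further argument, the proof covers all duration distributions whose hazard rate is at least $p$. We also show that it is not enough for a resource to return after one step with probability $p<1$. Under that condition alone the worst-case ratio is $1/2$, so the bound $1/(2-p)$ that Baek and Wang state for general distributions needs an additional hypothesis.

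## 1. Introduction

In online bipartite matching, requests arrive in sequence and each must be assigned to a compatible resource or turned away on the spot (Karp et al. 1990). Many resources, such as servers and rental vehicles, are *reusable*: an assignment occupies them for a while, and then they can serve again. The most natural policy, $\mathsf{Greedy}$, gives each request its most rewarding available resource. It is $1/2$ competitive against a clairvoyant $\mathsf{OPT}$ who knows all the requests but not the realized usage durations (Gong et al. 2022).

Baek and Wang (2023) showed that fast returns improve this guarantee. Their main result (their Theorem 2) is the tight ratio $(1+p)/2$ for geometric durations with parameters at least $p$. Their proof runs $\mathsf{Greedy}$ and $\mathsf{OPT}$ together and studies the matches of $\mathsf{OPT}$ that $\mathsf{Greedy}$ loses. It maps these injectively to earlier matches on which the two policies disagreed. It then conditions on the joint history of the two policies to compare the probability of a lost match with the probability that they agree.

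**Our Results.** We reprove this theorem in full, for arbitrary rewards and resource-dependent geometric parameters (Theorem 1). The proof needs no lost matches, no injection, and no estimate of how often the two policies agree. It is complete at the end of Section 3.2.

Two additions address Baek and Wang's question of whether the ratio extends beyond geometric durations. It does when every hazard rate is at least $p$ (Theorem 2). It does not when $p\in(0,1)$ only bounds the probability of returning after one step (Example 2). That example also contradicts the bound $1/(2-p)$ in their Theorem 1.

**Proof Idea.** Call the second-best available neighbor of a request its *runner-up*, and let $\mathsf{SECOND}$ be the expected total reward of the runners-up along the run of $\mathsf{Greedy}$.

If runners-up are valuable, $\mathsf{Greedy}$ has a good fallback. It gets the best neighbor of a request with probability at least $p$, and otherwise it takes the best of the rest. This gives
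$$\mathsf{Greedy}\ \ge\ p\,\mathsf{OPT}+(1-p)\,\mathsf{SECOND}.$$
If runners-up are cheap, so are mistakes. A greedy choice costs at most the reward of the runner-up, and it costs nothing if the resource returns at once. This gives
$$\mathsf{Greedy}\ \ge\ \mathsf{OPT}-(1-p)\,\mathsf{SECOND}.$$
The theorem is the sum of the two inequalities.

### 1.1. Related Literature

For non-reusable resources, $\mathsf{Greedy}$ is $1/2$ competitive and the best randomized ratio is $1-1/e$ (Karp et al. 1990, Aggarwal et al. 2011). For reusable resources, Gong et al. (2022) obtain $1/2$ for $\mathsf{Greedy}$ by coupling usage durations, and Niazadeh and Udwani (2026) present this bound in an LP-free primal-dual framework. Other policies do better with large inventories (Goyal et al. 2025) or a common deterministic duration (Delong et al. 2024, Cheng 2026). Bei et al. (2026) beat $1/2$ with a randomized policy for unit inventories and general stochastic durations. For the ratio $(1+p)/2$, the only earlier proof we know is that of Baek and Wang.

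Several ingredients below come from earlier work. From Baek and Wang we take the description of geometric durations by shared coin flips. We also take their observations that each resource is available with probability at least $p$ and that an immediate return makes a match harmless. Exchange arguments for matchings are classical, and when there is no runner-up ours reduces to the degree-one rule of Karp and Sipser (1981). Moving a benchmark toward a policy one decision at a time is in the spirit of Chan and Farias (2009) and of the compensated coupling of Vera and Banerjee (2021). Section 3.3 ties the duration of an early use to that of a later use by the benchmark, an idea from Gong et al. (2022). Our contribution is the pair of runner-up inequalities.

## 2. Model and Results

There are $N$ resources, all initially available, with rewards $0\le r_1\le\dots\le r_N$. Requests arrive at times $t=1,\dots,T$. Request $t$ has a set of neighbors $N_t\subseteq[N]$, fixed in advance and revealed on arrival. A policy may match the request to one available neighbor. Matching resource $i$ at time $t$ earns $r_i$, and the resource is next available at time $t+D$. The duration $D\in\{1,2,\dots\}\cup\{\infty\}$ is drawn from a distribution $F_i$, independently for each match. We write $0$ for the decision not to match, and set $r_0=0$.

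Let $I_t$ be the set of resources available to $\mathsf{Greedy}$ at time $t$. Its decision is
$$A_t=\max\big((N_t\cap I_t)\cup\{0\}\big).$$
A *clairvoyant* policy knows all the sets $N_t$, the rewards and the distributions from the start, and it observes returns as they happen. $\mathsf{OPT}$ is the best such policy. We also write $\mathsf{Greedy}$ and $\mathsf{OPT}$ for the expected total rewards.

### 2.1. Results

Fix $p\in[0,1]$.

**Assumption 1.** Each $F_i$ is geometric with a parameter $p_i\ge p$. That is, while resource $i$ is in use, it returns at each step with probability $p_i$.

**Theorem 1** (Baek and Wang 2023). *Under Assumption 1,*
$$\mathsf{Greedy}\ \ge\ \frac{1+p}{2}\,\mathsf{OPT}.$$

The same ratio holds when the return probability varies with the time spent in use, provided it never falls below $p$.

**Assumption 2.** Each $F_i$ has hazard rate at least $p$. That is, for $D\sim F_i$ and every integer $d\ge0$,
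$$\Pr(D>d+1)\le(1-p)\Pr(D>d).$$

**Theorem 2.** *Under Assumption 2, $\mathsf{Greedy}\ge\frac{1+p}{2}\,\mathsf{OPT}$.*

Every distribution satisfies Assumption 2 with $p=0$, so Theorem 2 includes the known ratio $1/2$. Baek and Wang's example shows that both theorems are tight.

**Example 1.** Take two resources with reward $1$ and geometric parameter $p$, and let $N_1=\{1,2\}$ and $N_2=\{2\}$. Then $\mathsf{OPT}=2$, while $\mathsf{Greedy}$ starts with resource $2$ and earns $1+p$.

The next example shows that the case $d=0$ of Assumption 2 does not suffice. Its resources either return at once or are gone for good, as in the stochastic rewards model of Mehta and Panigrahi (2012).

**Example 2.** Let $0<p<1$ and $T=2m$. There are private resources $1,\dots,m$ and shared resources $m+1,\dots,m+n$, all with reward $1$. Every duration is $1$ with probability $p$ and $T$ otherwise. Every request is adjacent to all shared resources, and each request $t\le m$ is also adjacent to private resource $t$.

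The number $K$ of successive requests that the shared resources can serve before all of them are gone is a sum of $n$ independent geometric variables with parameter $1-p$. $\mathsf{Greedy}$ uses the shared resources first, while a clairvoyant can save them for the second half. Hence
$$\mathsf{Greedy}=m+\mathbb E\min\{m,(K-m)^+\},\qquad \mathsf{OPT}\ge m+\mathbb E\min\{m,K\}.$$
For $m=\lceil n/(1-p)\rceil$, we have $\mathbb E|K-m|\le 1+\sqrt{np}/(1-p)=o(m)$ as $n\to\infty$. So $\mathsf{Greedy}=m+o(m)$ and $\mathsf{OPT}=2m-o(m)$, and the ratio tends to $1/2$.

Theorem 1 of Baek and Wang (2023) asserts the ratio $1/(2-p)$ whenever every duration equals $1$ with probability at least $p$. This already fails for $n=1$, $m=3$ and $p=0.9$, where
$$\frac{\mathsf{Greedy}}{\mathsf{OPT}}\le\frac{3+p^3+p^4+p^5}{4+p+p^2}<0.88<\frac1{2-p}.$$
The proof of that statement hands the benchmark the duration most recently drawn by $\mathsf{Greedy}$, and this duration is biased. In the small instance, the benchmark's match at time $4$ would be long with probability $1-p^4$ rather than $1-p$. Their theorem for geometric durations uses a different coupling and is not affected.

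## 3. Proofs

Define the runner-up at time $t$, and the expected total reward of the runners-up, by
$$B_t=\max\Big(\big((N_t\cap I_t)\setminus\{A_t\}\big)\cup\{0\}\Big),\qquad \mathsf{SECOND}=\mathbb E\Big[\sum_{t=1}^T r_{B_t}\Big].$$

**Proposition 1.** *Under Assumption 1, $\mathsf{Greedy}\ge p\,\mathsf{OPT}+(1-p)\,\mathsf{SECOND}$.*

**Proposition 2.** *Under Assumption 1, $\mathsf{Greedy}\ge \mathsf{OPT}-(1-p)\,\mathsf{SECOND}$.*

Adding them gives $2\,\mathsf{Greedy}\ge(1+p)\,\mathsf{OPT}$, which is Theorem 1.

### 3.1. Proof of Proposition 1

Fix $t$ with $N_t\neq\emptyset$, and let $k=\max N_t$ be the best neighbor of request $t$. Let $W$ be the largest reward among the available neighbors other than $k$, or $0$ if there are none. Then $r_{B_t}\le W\le r_k$, and $\mathsf{Greedy}$ earns $r_k$ if $k$ is available and $W$ otherwise.

Given the history through time $t-1$, resource $k$ is available at time $t$ with probability at least $p$, independently of the other resources and hence of $W$. Therefore
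$$\mathbb E[r_{A_t}]\ \ge\ p\,r_k+(1-p)\,\mathbb E[W]\ \ge\ p\,r_k+(1-p)\,\mathbb E[r_{B_t}].$$
No policy earns more than $r_k$ from request $t$, so summing over $t$ proves the proposition. ∎

### 3.2. Proof of Proposition 2

**Sample path coupling.** Draw independent coins $P_{it}\sim\mathrm{Bernoulli}(p_i)$ for $i\in[N]$ and $t\le T+1$. Under any policy, a resource $i$ that is in use returns at time $t$ exactly when $P_{it}=1$. This produces the correct geometric durations.

Fix the coins. For each resource $i$, cut time into *blocks*, starting a new block at every $t$ with $P_{it}=1$. A schedule $(a_1,\dots,a_T)$ with $a_t\in N_t\cup\{0\}$ is then feasible exactly when it uses each resource at most once in each of that resource's blocks.

**Exchange.** We turn the schedule of $\mathsf{OPT}$ into that of $\mathsf{Greedy}$, one request at a time. Suppose the current schedule first differs from $\mathsf{Greedy}$ at time $t$, where it chooses $j$ and $\mathsf{Greedy}$ chooses $i$. Both have the same resources available at that time, so $i\ne0$ and
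$$r_j\le r_{B_t}\le r_i. \tag{1}$$
Replace $j$ by $i$ at time $t$, and cancel the later use of $i$ in the same block, if there is one. The new schedule is feasible and agrees with $\mathsf{Greedy}$ through time $t$.

If nothing is cancelled, the total reward does not decrease. If a use is cancelled, the total reward decreases by exactly $r_j\le r_{B_t}$. In that case the block extends past time $t$, so $P_{i,t+1}=0$. Summing these losses and taking expectations gives
$$\mathsf{OPT}-\mathsf{Greedy}\ \le\ \sum_{t=1}^T\mathbb E\big[r_{B_t}\,\mathbf 1(A_t\neq0,\ P_{A_t,t+1}=0)\big]\ \le\ (1-p)\,\mathsf{SECOND}.$$
The last step holds because $A_t$ and $B_t$ depend only on the coins up to time $t$. ∎

This completes the proof of Theorem 1. The only property of $\mathsf{OPT}$ that we used is that its schedule is feasible. Under Assumption 1, the ratio $(1+p)/2$ therefore holds even against a benchmark that sees all the coins $P_{it}$ in advance.

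### 3.3. Proof of Theorem 2

The proof of Proposition 1 applies unchanged under Assumption 2. It remains to prove the inequality of Proposition 2. We make the same exchange, now on policies rather than schedules.

Let $V_t$ be the largest expected total reward of a clairvoyant policy, possibly randomized, that acts as $\mathsf{Greedy}$ at times $1,\dots,t$. There are finitely many observable histories, so a deterministic policy attains this maximum. Since $V_0=\mathsf{OPT}$ and $V_T=\mathsf{Greedy}$, it suffices to show that
$$V_{t-1}-V_t\le(1-p)\,\mathbb E[r_{B_t}]. \tag{2}$$

Let $\pi$ be a deterministic policy attaining $V_{t-1}$. We construct a policy $\pi'$ that acts as $\mathsf{Greedy}$ through time $t$. Condition on the history just before the decision at time $t$. If $\pi$ chooses $A_t$, then $\pi'$ continues as $\pi$. Otherwise $\pi$ chooses some $j\ne i=A_t$, and as before $i\neq0$ and (1) holds. In this case $\pi'$ matches $i$, with some duration $D\sim F_i$.

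**Sample path coupling.** Let $X$ be $0$ with probability $p$, and a draw from $F_i$ otherwise. By Assumption 2, for every integer $d\ge0$,
$$\Pr(D-1>d)\le(1-p)\Pr(D>d)=\Pr(X>d).$$
We may therefore couple $D$ and $X$ by their quantiles so that $D\le1+X$, with the pair independent of all other durations.

After time $t$, policy $\pi'$ simulates the run in which $\pi$ chose $j$. If $j\ne0$, it draws the duration of that match privately. Uses begun before time $t$ keep their real durations. Policy $\pi'$ copies each later simulated match and passes the real duration to the simulation, with one exception. Let $u>t$ be the time of the next simulated match of $i$, if there is one. If $X\ge1$, then $\pi'$ skips this match and gives it the simulated duration $X$.

We check three properties.

1. *The simulation has the law of $\pi$.* The simulated use at time $u$ lasts $X$ if $X\ge1$, and it has a fresh real duration if $X=0$. Conditional on either case, its duration has law $F_i$. All other simulated durations are independent draws that do not involve $(D,X)$.

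2. *The copied matches are feasible.* The only real use that is absent from the simulation is the use of $i$ at time $t$. It ends at time $t+D\le u+X$. Whether or not $X=0$, no copied match of $i$ occurs before time $u+X$.

3. *Policy $\pi'$ needs no foresight.* When $i$ returns at time $t+D$, the policy samples $X$ from its conditional law given $D$. The simulation does not involve $X$ before time $u$. At a time $v$ with $u\le v<t+D$, the policy sees that $i$ has not returned, which implies $v<u+X$. So it knows that $X\ge1$ and that the skipped use is still running, which is all the simulation requires.

Relative to the simulation, $\pi'$ gains $r_i-r_j$ at time $t$. Afterwards it loses at most $r_i$, and only if $X\ge1$. By (1), its conditional expected loss is at most
$$(1-p)\,r_i-(r_i-r_j)=r_j-p\,r_i\le(1-p)\,r_{B_t}.$$
Averaging over histories gives (2). Summing (2) over $t$ and adding the inequality of Proposition 1 proves Theorem 2. ∎

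## 4. Conclusion and Future Directions

The ratio $(1+p)/2$ for geometric durations follows from two roles of the runner-up: it bounds what $\mathsf{Greedy}$ can fall back on, and it bounds what a greedy choice can cost. Both bounds extend to hazard rates at least $p$. A one-step return probability $p<1$ alone gives no worst-case improvement over $1/2$.

We have not treated the approximately greedy policies that Baek and Wang also consider. It would be interesting to find runner-up inequalities for those policies, and for assortment problems, where a policy offers a set of resources and the customer chooses among them.
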